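# A Sharp Width Threshold for Orthogonal Initialization in Weight-Tied Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Xiao and Pennington (2020) proved that gradient descent trains an orthogonally initialized deep linear network at a width and a rate that do not depend on the depth, and they suggested extending the analysis to recurrent networks. We determine how far the result extends when $L$ hidden layers share one matrix. Let $r$ be the rank of the data and $d_y$ the number of outputs. For almost every dataset there is a threshold at width $rd_y$. Below it, gradient descent needs $\Omega(L^2)$ iterations under any non-increasing learning rates that satisfy the Armijo condition. From width $rd_y+2$ on, it converges linearly for all large $L$, at a rate independent of $L$. We also give a version of the lower bound with explicit dependence on every dimension. The obstruction comes from the eigenvalues of a random orthogonal matrix: on whitened data with a bounded target, identity initialization converges at a constant rate with width $O(r+d_y)$.

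## 1 Introduction

Many networks obtain their depth by applying one layer repeatedly, including recurrent networks, equilibrium models and looped transformers. A common way to keep their signals from vanishing or exploding is to initialize the shared matrix as a random orthogonal matrix.

For linear networks with separate weights in each layer, Hu et al. (2020) justified orthogonal initialization rigorously. They showed that it gives a depth-independent convergence rate at a depth-independent width, whereas narrow Gaussian networks are exponentially slow. For well-conditioned data of rank $r$ and a bounded target with $d_y$ outputs, the width they require is of order $rd_y$. They left the recurrent setting open.

In this work, we study the network $x\mapsto \alpha BW^LAx$ of width $m$. This is a linear recurrent network whose output is read $L$ steps after its input. We prove that the product $rd_y$ is now a true barrier, and we locate it to within two neurons:

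- If $m<rd_y$, the training time is at least quadratic in $L$ (Theorems 5.1 and 5.2). This happens even though every layer starts with unit singular values and the network can represent the target.
- If $m\ge rd_y+2$, the training time stays bounded as $L\to\infty$ (Theorem 4.1).

Informally, $W^L$ is $L$ times more sensitive to the eigenvalues of $W$ than to its eigenvectors. So only $m$ parameters can be learned quickly, while there are $rd_y$ numbers to fit.

Linearizing the network proves neither half of this picture. The linearization is accurate only within distance about $1/L$ of the initialization. Our lower bound must control a neighborhood of depth-independent radius, in which $W^L$ can be exponentially large, and we do this using only the fact that $W^L$ commutes with $W$. Just above the threshold, there is too little width to keep the kernel close to its initial value. There we analyze a nonlinear infinite-depth limit.

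Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 proves convergence above the threshold, and Section 5 proves the lower bounds, which are our main results. Section 6 shows that identity initialization avoids the barrier.

## 2 Related Work

**Deep linear networks.** For untied weights, Bartlett et al. (2018) analyzed identity initialization, Du & Hu (2019) Gaussian initialization, and Hu et al. (2020) orthogonal initialization. The Gaussian lower bounds of Shamir (2018) and Hu et al. (2020) show that the iterates are slow to leave a neighborhood on which the loss is large. We follow this outline. In their setting the gradient is exponentially small, while in ours it is of order $L$.

**Shared weights.** Allen-Zhu et al. (2019) proved convergence for recurrent networks whose width is polynomial in the sequence length. Yang et al. (2021) analyzed weight-shared linear networks with positive definite targets. Agarwala & Schoenholz (2022) and Seleznova (2026) studied tied networks at initialization. Le et al. (2015) proposed identity initialization for recurrent networks, and Henaff et al. (2016) compared it with random orthogonal initialization on memory tasks.

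Closest to our mechanism is the work of Zucchet & Orvieto (2024). They observed that the sensitivity of a linear recurrence with long memory is dominated by its eigenvalues, and remarked that orthogonality need not remove this difficulty. To our knowledge, no earlier work proves an iteration lower bound that grows with depth for a shared random orthogonal matrix, or identifies the width at which it disappears.

**Techniques.** Lemma 4.2 is a product formula known in quantum control (Facchi et al., 2004), and we include a short proof. Lemma 4.3 adapts the cone argument of stable manifold theory to critical points at infinity. The proof of Theorem 5.2 splits a matrix into shells, as in Candès et al. (2006). Two-sided sketches of matrices with sparse rows and columns were studied by Dasarathy et al. (2015).

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $[Q,M]=QM-MQ$. Tuples of matrices, such as the full gradient, carry the Euclidean norm. "Almost every" refers to Lebesgue measure. The letters $C$ and $c$ denote positive universal constants.

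### 3.2 Problem Setup

Given inputs $X$ and targets $Y$, we minimize

$$\ell(A,W,B)=\tfrac12\|U-Y\|_F^2,\qquad U=\alpha BW^LAX,\qquad \alpha=\sqrt{m/d_y}.$$

Let $r=\operatorname{rank}(X)$. By passing to orthonormal bases of the row and column spaces of $X$ and subtracting the optimal loss, we may assume that $X\in\mathbb R^{r\times r}$ is invertible and $Y\in\mathbb R^{d_y\times r}$. Then $A\in\mathbb R^{m\times r}$, $W\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{d_y\times m}$. We always assume $m\ge\max\{r,d_y\}$, so the minimum of $\ell$ is $0$. Put $\kappa=\|X\|^2/\sigma_{\min}^2(X)$.

In *orthogonal initialization*, $W(0)=Q$ is Haar distributed on $O(m)$, and $A(0)=A_0$ and $B(0)=B_0$ are uniform subject to $A_0^\top A_0=I$ and $B_0B_0^\top=I$. The three matrices are independent. Up to rescaling the weights and the learning rate, this is the scheme of Hu et al. (2020). We realize it as

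$$A_0=G(G^\top G)^{-1/2},\qquad B_0=(HH^\top)^{-1/2}H,$$

where $G$ and $H$ have independent standard Gaussian entries.

Gradient descent updates $\theta=(A,W,B)$ by $\theta(t+1)=\theta(t)-\eta_t\nabla\ell(t)$. As in Hu et al. (2020), all weights share the learning rate. This matters, since training $B$ alone is linear regression. For $\beta\in(0,1)$, we call a run **$\beta$-descending** if for all $t$,

$$0<\eta_t\le\eta_0\qquad\text{and}\qquad \ell(t+1)\le\ell(t)-\beta\eta_t\|\nabla\ell(t)\|^2. \tag{1}$$

The second requirement is the Armijo condition. It holds with $\beta=\frac12$ whenever $1/\eta_t$ bounds the Hessian along the step. The learning rates may depend on the data, the depth and the initialization.

### 3.3 The Commutant of the Initial Matrix

Almost surely $Q$ has distinct eigenvalues $\lambda_1,\dots,\lambda_m$, with orthonormal eigenvectors $v_1,\dots,v_m\in\mathbb C^m$. The real matrices that commute with $Q$ form a commutative algebra $\mathcal C$ of dimension $m$. Let $\Pi$ be the orthogonal projection onto $\mathcal C$.

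The algebra $\mathcal C$ is an orthogonal sum of *blocks* $\mathcal C_k$. There is one copy of $\mathbb C$ for each conjugate pair of eigenvalues, and one copy of $\mathbb R$ for each of the at most two real eigenvalues. We write $z=(z_k)$ for an element of $\mathcal C$, so that

$$\langle z,w\rangle=\sum_k\dim(\mathcal C_k)\operatorname{Re}(\bar z_kw_k).$$

For a set $S$ of blocks, put $\mathcal C_S=\bigoplus_{k\in S}\mathcal C_k$. Define $\Psi(M)=\alpha B_0MA_0X$. We use two general position conditions.

- **(G1)** For every $S$, the restriction of $\Psi$ to $\mathcal C_S$ has rank $\min\{\dim\mathcal C_S,\,rd_y\}$.
- **(G2)** If $\dim\mathcal C_S<rd_y$, then $Y\notin\Psi(\mathcal C_S)$, and the minimizer of $\|\Psi(z)-Y\|_F$ over $\mathcal C_S$ has $z_k\ne0$ for all $k\in S$.

**Lemma 3.1.** *Fix $Q$ with distinct eigenvalues. The map $M\mapsto HMG$ satisfies (G1) for almost every $(H,G)$, and hence so does $\Psi$ almost surely. Whenever (G1) holds, (G2) holds for almost every $Y$.*

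*Proof.* The complexification of $\mathcal C_S$ is spanned by $\dim\mathcal C_S$ of the matrices $v_av_a^*$. It therefore suffices that any $rd_y$ or fewer of the matrices $Hv_av_a^*G$ be linearly independent. For a given subset, we can choose complex $H$ and $G$ that make these matrices distinct matrix units. So some minor is a nonzero polynomial in $(H,G)$, and it is nonzero at almost every real point. Multiplying by invertible matrices on the left and right preserves (G1).

Under (G1), the minimizer in (G2) is a surjective linear function of $Y$. Thus (G2) fails only on finitely many proper subspaces. ∎

## 4 Efficient Convergence above the Threshold

**Theorem 4.1.** *Suppose $m\ge rd_y+2$. For almost every $(X,Y)$ and every $\delta\in(0,1)$, there is $K=K(X,Y,m,\delta)$ with the following property. Let $L\ge K$ and $0<h\le1/K$, and set $\eta_t=h/L^2$. Then with probability at least $1-\delta$, the run is $\frac12$-descending and*

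$$\ell(t)\le Ke^{-ht/K}\,\ell(0),\qquad t=0,1,2,\dots$$

The width condition involves no logarithm, condition number or target norm. The price is that $K$ is not explicit.

The two extra neurons account for the real eigenvalues of $Q$. If $m$ is even and $Q$ is drawn from $SO(m)$, there are none, and the same proof works for $m\ge rd_y$. In that case Theorem 5.1 shows that the threshold is exactly $rd_y$.

### 4.1 Proof of Theorem 4.1

We first identify the infinite-depth limit.

**Lemma 4.2.** *As $L\to\infty$, $\big(Q(I+Z/L)\big)^LQ^{-L}\to e^{\Pi Z}$, uniformly on bounded sets of complex matrices $Z$. Consequently all derivatives in $Z$ converge uniformly on bounded sets.*

*Proof.* The operator $E\mapsto Q^{-1}EQ-E$ is normal, and its kernel is the commutant. So $Z=\Pi Z+Q^{-1}EQ-E$ for some $E$ depending linearly on $Z$. Expanding to first order gives

$$Q(I+Z/L)=e^{E/L}\,Qe^{\Pi Z/L}\,e^{-E/L}+O(L^{-2}).$$

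Both matrices have norm $1+O(1/L)$, so their $L$-th powers differ by $O(1/L)$. The $L$-th power of the second is $e^{E/L}e^{\Pi Z}Q^Le^{-E/L}=e^{\Pi Z}Q^L+O(1/L)$. The claim about derivatives follows from Cauchy's estimates. ∎

This leads to the limiting objective

$$F(u)=\tfrac12\|\Psi(e^u)-Y\|_F^2,\qquad u\in\mathcal C.$$

Its gradient flow can stall when some coordinates of $e^u$ tend to zero. The next lemma shows that this almost never happens, because a complex coordinate can travel around zero.

**Lemma 4.3.** *Assume (G1), (G2) and $m\ge rd_y+2$. From almost every starting point in $\mathcal C$, the gradient flow of $F$ converges to a zero of $F$ at which the differential of $u\mapsto\Psi(e^u)$ is surjective.*

The proof is in Appendix A. Call a starting point *good* if this conclusion holds for it.

**Lemma 4.4.** *Let $m\ge rd_y+2$. For almost every $(X,Y)$, the point $u=0$ is almost surely good.*

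*Proof.* Condition on $Q$ and $B_0$. The function $F$ depends on $A_0$ and $X$ only through $P=A_0X$. By Lemmas 3.1 and 4.3, for almost every triple $(P,Y,u_0)$ the point $u_0$ is good for $(P,Y)$. Equivalently, $0$ is good for $(e^{u_0}P,Y)$. Since $P\mapsto e^{u_0}P$ is invertible, Fubini's theorem shows that $0$ is good for almost every $(P,Y)$.

Now let $X$ be random with a positive density. Then $A_0X$ has the law of $A_0(X^\top X)^{1/2}$. Also $G=A_0(G^\top G)^{1/2}$, where $G^\top G$ is independent of $A_0$ and has a positive density on the positive definite cone. So the law of $A_0X$ is absolutely continuous with respect to that of $G$. Another application of Fubini's theorem finishes the proof. ∎

*Proof of Theorem 4.1.* The triple $(Q^{-L}A_0,Q,B_0)$ has the same law as $(A_0,Q,B_0)$, so we may start from it. Introduce coordinates $\zeta=(Z_A,Z,Z_B)$ by

$$A=Q^{-L}(A_0+Z_A/L),\qquad W=Q(I+Z/L),\qquad B=B_0+Z_B/L.$$

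This change of variables is $1/L$ times an isometry. The run therefore becomes gradient descent from $\zeta=0$ with learning rate $h$, and condition (1) keeps its form. Write $\ell_L(\zeta)$ for the loss. By Lemma 4.2, the output converges to $\Psi(e^{\Pi Z})$ together with its derivatives, uniformly on bounded sets. Hence $\ell_L$ converges to $\ell_\infty(\zeta)=F(\Pi Z)$ in the same sense.

Fix $(A_0,Q,B_0)$ for which $0$ is good. The gradient flow of $\ell_\infty$ from $0$ then converges to a zero $\zeta^*$ at which the differential of the output is surjective. So there are $a,\mu>0$ such that, for all large $L$,

$$\|\nabla\ell_L(\zeta)\|\ge\mu\sqrt{\ell_L(\zeta)}\qquad\text{whenever }\|\zeta-\zeta^*\|\le2a. \tag{2}$$

Choose a time $\tau$ at which the flow is within $a/2$ of $\zeta^*$ and has $\sqrt{\ell_\infty}<\mu a/8$. On a fixed large ball, the first two derivatives of $\ell_L$ are bounded uniformly in $L$. So for small $h$, every step from the flow's vicinity or from the ball in (2) satisfies (1) with $\beta=\frac12$. By Grönwall's inequality, the first $t_0=\lceil\tau/h\rceil$ iterates follow the flow with an error that vanishes as $h+1/L\to0$. Thus for all small $h$ and large $L$,

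$$\|\zeta(t_0)-\zeta^*\|<a,\qquad \sqrt{\ell(t_0)}<\mu a/4.$$

While (2) applies, (1) gives

$$\ell(t+1)\le(1-h\mu^2/2)\,\ell(t),\qquad \|\zeta(t+1)-\zeta(t)\|\le\frac4\mu\Big(\sqrt{\ell(t)}-\sqrt{\ell(t+1)}\Big).$$

The steps after $t_0$ have total length less than $a$, so (2) applies forever. It follows that $\ell(t)\le e^{-\mu^2(ht-\tau-h)/2}\ell(0)$ for all $t$.

The conclusion therefore holds with an almost surely finite constant $K(A_0,Q,B_0)$ that depends on neither $L$ nor $h$. Take a deterministic $K$ that exceeds it with probability at least $1-\delta$. ∎

## 5 Quadratic Curse of Orthogonal Initialization

We now show that depth-independent convergence fails at every width below $rd_y$.

**Theorem 5.1.** *Suppose $m<rd_y$. For every invertible $X$, almost every $Y$ and every $\delta\in(0,1)$, there is $\gamma=\gamma(X,Y,m,\delta)>0$ such that for every $L$, with probability at least $1-\delta$:*

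*(a) every $\beta$-descending run has $\ell(t)\ge\gamma$ for all $t\le\gamma\beta^2L^2$;*

*(b) every run with arbitrary positive learning rates that reaches $\ell(T)<\gamma$ has $\sum_{t<T}\eta_t\,\ell(t)\ge\gamma/L$.*

Part (b) covers oscillating runs. At a global minimum, the derivative of $U$ in the direction $(0,W,0)$ is $LY$, so the Hessian has an eigenvalue of at least $L^2\|Y\|_F^2/\|W\|_F^2$. A minimum with bounded $W$ is therefore linearly stable only if $\eta=O(L^{-2})$. At such learning rates, (b) forces the cumulative loss $\sum_t\ell(t)$ to be $\Omega(L)$, which rules out the convergence bound of Theorem 4.1.

Slightly further below the threshold, all constants become explicit and the network does little better than predicting zero. Define the neighborhood

$$\mathcal N(\rho)=\{(A,W,B):\ \|A-A_0\|,\ \|W-Q\|,\ \|B-B_0\|\le\rho\}.$$

**Theorem 5.2.** *Let $C_0$ be a sufficiently large universal constant. Let $X$ be invertible and $\|Y\|_F\le\|X\|_F$, and suppose that*

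$$s:=\frac{rd_y}{C_0\,m\,(\kappa+\log^2m)}\ \ge\ 1+\log m.$$

*Then for every $L$, with probability at least $0.9$:*

*(a) $\ell\ge0.4\|Y\|_F^2$ everywhere on $\mathcal N\big(s/(80m)\big)$;*

*(b) every $\beta$-descending run has $\ell(t)\ge0.4\|Y\|_F^2$ for all $t\le c\,\beta^2s^2L^2/m^3$.*

Part (a) does not refer to any algorithm, and its radius does not depend on $L$. Its proof applies with $W^L$ replaced by any real matrix that commutes with $W$, such as a resolvent of $W$ in a linear equilibrium model.

### 5.1 Proof of Theorem 5.1

Both theorems rest on two deterministic lemmas. The first removes the depth from the problem. Let

$$\mathcal K(\rho)=\{M\in\mathbb R^{m\times m}:\ \|[Q,M]\|_F\le12\rho\|M\|_F\}.$$

**Lemma 5.3.** *If $\rho\le\frac14$ and $(A,W,B)\in\mathcal N(\rho)$, then $U=\Psi(M)$ for some $M\in\mathcal K(\rho)$ with $\|W^L\|_F\le2\|M\|_F$.*

*Proof.* Put $S_A=I+(A-A_0)A_0^\top$ and $S_B=I+B_0^\top(B-B_0)$, so that $A=S_AA_0$ and $B=B_0S_B$. Let $N=W^L$ and $M=S_BNS_A$. Then $U=\Psi(M)$. Since $S_A$ and $S_B$ are within $\rho$ of $I$,

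$$\|M-N\|_F\le\tfrac94\rho\|N\|_F,\qquad \|N\|_F\le\tfrac{16}9\|M\|_F.$$

Because $N$ commutes with $W$, we have $\|[Q,N]\|_F=\|[Q-W,N]\|_F\le2\rho\|N\|_F$. Hence $\|[Q,M]\|_F\le\frac{13}2\rho\|N\|_F\le12\rho\|M\|_F$. ∎

The second lemma bounds the distance that a run can travel. Let

$$\xi=\frac{\ell(0)}{|\langle U(0)-Y,\,U(0)\rangle|}.$$

The law of $U(0)$, and hence that of $\xi$, does not depend on $L$.

**Lemma 5.4.** *Every $\beta$-descending run satisfies $\|\theta(t)-\theta(0)\|\le\dfrac{\xi\sqrt{mt}}{\beta L}$.*

*Proof.* Summing (1) gives $\sum_i\eta_i\|\nabla\ell(i)\|^2\le\ell(0)/\beta$. In particular $\eta_0\le\ell(0)/(\beta\|\nabla\ell(0)\|^2)$. By the Cauchy–Schwarz inequality,

$$\|\theta(t)-\theta(0)\|\le\sqrt{t\eta_0\,\ell(0)/\beta}\le\frac{\sqrt t\,\ell(0)}{\beta\|\nabla\ell(0)\|}.$$

Since $U$ is homogeneous of degree $L$ in $W$, we have $\langle\nabla_W\ell(0),Q\rangle=L\langle U(0)-Y,U(0)\rangle$. The claim follows from $\|Q\|_F=\sqrt m$. ∎

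*Proof of Theorem 5.1.* By Lemma 3.1 and Fubini's theorem, for almost every $Y$ conditions (G1) and (G2) hold almost surely. We may also assume that $\xi<\infty$ almost surely, because $U(0)\ne0$ almost surely and $\xi=\infty$ confines $Y$ to a hyperplane.

Since $\dim\mathcal C=m<rd_y$, the map $\Psi$ is injective on $\mathcal C$ and $Y\notin\Psi(\mathcal C)$. So the linear map $(M,y)\mapsto(\Psi(M)-yY,\,[Q,M])$ is injective on $\mathbb R^{m\times m}\times\mathbb R$. Thus there is $\sigma>0$, independent of $L$, with

$$\|\Psi(M)-Y\|_F+\|[Q,M]\|_F\ge\sigma(1+\|M\|_F)\qquad\text{for all }M.$$

Take $\rho\le\min\{1/4,\sigma/24\}$. By Lemma 5.3, on $\mathcal N(\rho)$ we have

$$\|U-Y\|_F\ge\sigma\big(1+\tfrac14\|W^L\|_F\big). \tag{3}$$

In particular $\ell\ge\sigma^2/2$ there. By Lemma 5.4, a $\beta$-descending run stays in $\mathcal N(\rho)$ for all $t\le\rho^2\beta^2L^2/(m\xi^2)$.

For (b), recall that $Q$ is normal with distinct eigenvalues. After shrinking $\rho$ in a way that depends only on $Q$, every $W$ within $\rho$ of $Q$ has an eigenvector matrix of condition number at most $2$. If $\varrho\ge3/4$ is the spectral radius of $W$, then $\|W^j\|\le2\varrho^j$ for all $j$, and $\varrho^L\le\|W^L\|_F$. We have

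$$\nabla_W\ell=\alpha\sum_{i=1}^L(BW^{L-i})^\top(U-Y)(W^{i-1}AX)^\top,$$

and each of $\nabla_A\ell$ and $\nabla_B\ell$ is a single term of a similar form. Together with (3), this gives

$$\|\nabla\ell\|\le K_1L\,\|W^L\|_F\|U-Y\|_F\le K_2L\,\ell\qquad\text{on }\mathcal N(\rho),$$

with $K_1$ and $K_2$ independent of $L$. A run that reaches $\ell(T)<\sigma^2/2$ has left $\mathcal N(\rho)$. Summing its step lengths up to the first exit gives $\rho\le K_2L\sum_{t<T}\eta_t\ell(t)$.

Each of $\sigma$, $\rho$, $K_2$ and $\xi$ is almost surely positive and finite, with a law independent of $L$. A union bound now gives a deterministic $\gamma$. ∎

### 5.2 Proof of Theorem 5.2

We make the injectivity argument quantitative by showing that matrices in $\mathcal K(\rho)$ are nearly banded in the eigenbasis of $Q$. Since $m\ge\max\{r,d_y\}$, the hypothesis implies

$$m\ge\min\{r,d_y\}\ge C_0s\ge C_0(1+\log m). \tag{4}$$

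Divide the unit circle into $n=\lceil m/s\rceil$ equal arcs. For a complex matrix $M$, write $M_{ab}=v_a^*Mv_b$. Let *shell* $0$ consist of the positions $(a,b)$ for which the arcs containing $\lambda_a$ and $\lambda_b$ are equal or adjacent. For $j\ge1$, let shell $j$ consist of the positions whose arcs are at cyclic distance $j+1$. Let $M^{(j)}$ be the part of $M$ on shell $j$.

The following two lemmas are proved in Appendix B under the assumptions of Theorem 5.2.

**Lemma 5.5.** *With probability at least $0.95$:*

*(i) every shell has at most $96s$ positions in each row and each column;*

*(ii) $\|G\|,\|H\|\le3\sqrt m$;*

*(iii) every complex $M$ supported on one shell satisfies $\frac12\|M\|_F\le\|HMG\|_F/\sqrt{rd_y}\le2\|M\|_F$.*

**Lemma 5.6.** *With probability at least $0.97$, $\xi\le38$.*

*Proof of Theorem 5.2.* Let $\rho=s/(80m)$, so that $n\rho\le1/40$, and let $M\in\mathcal K(\rho)$. We have $[Q,M]_{ab}=(\lambda_a-\lambda_b)M_{ab}$, and $|\lambda_a-\lambda_b|\ge4j/n$ on shell $j$. Therefore

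$$\sum_{j\ge1}j^2\|M^{(j)}\|_F^2\le(3n\rho)^2\|M\|_F^2,\qquad \sum_{j\ge1}\|M^{(j)}\|_F\le\tfrac1{10}\|M\|_F, \tag{5}$$

where the second bound follows from the first by Cauchy–Schwarz.

*The output cannot be small compared with $M$.* By Lemma 5.5(iii) and (5),

$$\frac{\|HMG\|_F}{\sqrt{rd_y}}\ge\tfrac12\|M^{(0)}\|_F-2\sum_{j\ge1}\|M^{(j)}\|_F\ge\tfrac14\|M\|_F.$$

With Lemma 5.5(ii), this yields

$$\|\Psi(M)\|_F\ge\frac{\alpha\,\sigma_{\min}(X)\sqrt{rd_y}}{36m}\,\|M\|_F. \tag{6}$$

*The output has little correlation with the target.* We have $\langle\Psi(M),Y\rangle=\alpha\langle M,\Gamma\rangle$ for $\Gamma=B_0^\top YX^\top A_0^\top$. Given $Q$, the vectors $B_0v_a$ and $A_0^\top v_b$ are independent, each with second moment matrix $I/m$. So $\mathbb E|\Gamma_{ab}|^2=\|YX^\top\|_F^2/m^2$. If $Q$ satisfies Lemma 5.5(i), each shell has at most $96sm$ positions. Markov's inequality then shows that, with probability at least $0.99$,

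$$\sum_{j\ge0}\frac{\|\Gamma^{(j)}\|_F^2}{1+j^2}\le\frac{Cs}{m}\|X\|^2\|Y\|_F^2.$$

By (5), $\sum_{j\ge0}(1+j^2)\|M^{(j)}\|_F^2\le2\|M\|_F^2$. Cauchy–Schwarz and (6) now give, simultaneously for all $M\in\mathcal K(\rho)$,

$$\langle\Psi(M),Y\rangle^2\le\frac{C\kappa sm}{rd_y}\,\|\Psi(M)\|_F^2\|Y\|_F^2\le0.2\,\|\Psi(M)\|_F^2\|Y\|_F^2.$$

Thus the squared distance from $Y$ to the span of $\Psi(M)$ is at least $0.8\|Y\|_F^2$. Part (a) follows from Lemma 5.3.

By Lemmas 5.4 and 5.6, a $\beta$-descending run stays in $\mathcal N(\rho)$ as long as $38\sqrt{mt}/(\beta L)\le\rho$. This gives (b). The failure probabilities sum to at most $0.09$. ∎

## 6 Comparison with Identity Initialization

With untied weights, rotating the hidden layers turns all the square orthogonal matrices into identities and leaves the law of the loss curve unchanged. With a shared matrix, the two initializations behave very differently.

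**Theorem 6.1.** *Let $X=I_r$ and $m\ge C\big(r+d_y(1+\|Y\|^2)\big)$. Initialize $A_0$ and $B_0$ as before, but set $W(0)=I$. Let $\eta_t=1/\big(2\alpha^2(L^2+2)\big)$. Then with probability at least $0.9$, for every $L$ the run is $\frac12$-descending and $\ell(t)\le(4/9)^t\ell(0)$ for all $t$.*

The proof is a perturbation argument, given in Appendix C.

For example, take $X=Y=I_d$ with $d$ large, and let $m$ be a large constant multiple of $d$. From identity initialization, the loss halves at every step. From random orthogonal initialization, Theorem 5.2 shows that every $\frac12$-descending run has loss at least $0.4d$ for $\Omega\big(L^2/(d\log^4d)\big)$ steps. Every power $W(0)^j$ is an exact isometry in both cases, so isometry alone does not determine the training time.

## 7 Conclusion

With a shared hidden matrix, the depth-independent convergence of orthogonal initialization survives at width $rd_y+2$ and fails below $rd_y$. The loss of speed is at least quadratic in the depth, and it is caused by the spread of the initial eigenvalues.

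Several questions remain. The rate in Theorem 4.1 is not explicit, and we do not settle the widths $rd_y$ and $rd_y+1$ on the full group $O(m)$. We have not shown that $O(L^2)$ iterations suffice below the threshold. Our iteration bounds also do not exclude faster training by preconditioned methods, or by schedules with occasional very long steps.

## References

- A. Agarwala and S. S. Schoenholz. Deep equilibrium networks are sensitive to initialization statistics. *ICML*, 2022.
- Z. Allen-Zhu, Y. Li and Z. Song. On the convergence rate of training recurrent neural networks. *NeurIPS*, 2019.
- P. Bartlett, D. Helmbold and P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. *ICML*, 2018.
- E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59, 2006.
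- G. Dasarathy, P. Shah, B. N. Bhaskar and R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Trans. Inf. Theory*, 61, 2015.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- S. S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019.
- P. Facchi, D. A. Lidar and S. Pascazio. Unification of dynamical decoupling and the quantum Zeno effect. *Phys. Rev. A*, 69, 2004.
- M. Henaff, A. Szlam and Y. LeCun. Recurrent orthogonal networks and long-memory tasks. *ICML*, 2016.
- W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020.
- Q. V. Le, N. Jaitly and G. E. Hinton. A simple way to initialize recurrent networks of rectified linear units. arXiv:1504.00941, 2015.
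- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587, 2018.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
- S. Yang, L. Hou, X. Song, Q. Liu and D. Zhou. Speeding up deep model training by sharing weights and then unsharing. arXiv:2110.03848, 2021.
- N. Zucchet and A. Orvieto. Recurrent neural networks: vanishing and exploding gradients are not the end of the story. *NeurIPS*, 2024.

## A Proofs for Section 4

### A.1 Proof of Lemma 4.3

In this proof all norms are Frobenius norms, and constants may depend on $\Psi$ and $Y$. Put

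$$z=e^u,\qquad g=\Pi\Psi^*(\Psi(z)-Y)\in\mathcal C,$$

where $\Psi^*$ is the adjoint of $\Psi$. The gradient flow exists for all $t\ge0$ because $F\ge0$. It reads

$$\dot u_k=-\bar z_kg_k,\qquad\text{so}\qquad \dot z_k=-|z_k|^2g_k. \tag{7}$$

**Step 1: a trajectory with $F\to0$ is good.** Suppose $F(u)\le\epsilon^2$, and let $S=\{k:|z_k|\ge\epsilon\}$. Then $Y$ is within $O(\epsilon)$ of $\Psi(\mathcal C_S)$. For a small fixed $\epsilon$, (G2) forces $\dim\mathcal C_S\ge rd_y$. By (G1), the differential $w\mapsto\Psi(zw)$ is then surjective, with least singular value at least some $\mu>0$ independent of $u$.

Hence $\|\nabla F\|\ge\mu\sqrt{2F}$ on $\{F\le\epsilon^2\}$. There $\|\dot u\|\le-\mu^{-1}\frac{d}{dt}\sqrt{2F}$, so the trajectory has finite length and its limit has the required properties. It remains to show that the starting points with $\inf_tF>0$ form a null set.

**Step 2: the limit of a trajectory with $\inf_tF>0$.** Along such a trajectory, the residual $\Psi(z)-Y$ is bounded above and bounded away from zero. By (G1), there is $b>0$ such that at each time the blocks with $|g_k|<b$ have total dimension less than $rd_y$. At times when $\|\nabla F\|\le1$, the other blocks satisfy $|z_k|\le1/b$. Since $\Psi$ is injective on the former blocks and $\Psi(z)$ is bounded, all of $z$ is bounded at these times.

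As $\int\|\nabla F\|^2dt<\infty$, it follows that $z(t)$ has a limit point $z^*$ with nonzero residual and with $z_k^*g_k^*=0$ for all $k$. For any such point, let $S=\{k:g_k^*=0\}$. Then $\dim\mathcal C_S<rd_y$ by (G1), and $z^*$ is the least squares minimizer on $\mathcal C_S$. So there are only finitely many such points, and by (G2),

$$z_k^*\ne0=g_k^*\quad(k\in S),\qquad z_k^*=0\ne g_k^*\quad(k\notin S).$$

On a small closed annulus around $z^*$, the rate $-\dot F$ is bounded below and $\|\dot z\|$ is bounded above. Each crossing of the annulus thus costs a fixed amount of loss, and therefore $z(t)\to z^*$.

For $k\notin S$, (7) gives $z_k(t)=\int_t^\infty|z_k|^2g_k\,dt'$. So $z_k/|z_k|\to g_k^*/|g_k^*|$. Hence $\operatorname{Im}u_k$ converges to an argument $\phi_k$ of $g_k^*$, which is $0$ for a real block. Also $u_S$ converges to a logarithm $u_S^*$ of $z_S^*$. For every $\epsilon>0$, the trajectory eventually stays in the closed convex set

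$$\Omega=\big\{u:\ \|u_S-u_S^*\|\le\epsilon,\ \ e^{\operatorname{Re}u_k}\le\epsilon\ \text{ and }\ |\operatorname{Im}u_k-\phi_k|\le\epsilon\ \text{ for }k\notin S\big\}.$$

There are countably many choices of $(S,u_S^*,\phi)$, and the flow maps at integer times are diffeomorphisms onto their images. It therefore suffices to show, for each choice and some $\epsilon>0$, that the points whose trajectories remain in $\Omega$ forever form a null set.

**Step 3: the trapped points form a null set.** Let $J$ be the reflection of $\mathcal C$ that conjugates the blocks outside $S$. Write $w=w_++w_-$ for the decomposition into its $+1$ and $-1$ eigenspaces. The blocks outside $S$ have total dimension at least $m-rd_y+1\ge3$, and at most two are real. So the $-1$ eigenspace is nonzero.

The Hessian of $F$ satisfies

$$\nabla^2F[w,Jw]=\langle\Psi(zw),\Psi(z\,Jw)\rangle+\langle g,\ z\,w\,Jw\rangle.$$

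We bound both terms on $\Omega$, with constants $b_1,b_2>0$ independent of small $\epsilon$.

The elements $zw$ and $z\,Jw$ agree on $S$, where $\Psi$ is injective and $z$ is bounded away from zero. So the first term is at least

$$b_1\|w_S\|^2-O(1)\sum_{k\notin S}|z_k|^2|w_k|^2.$$

For $k\notin S$, we have $w_k(Jw)_k=|w_k|^2$ and $\operatorname{Re}(\bar g_kz_k)\ge\frac12|g_k^*||z_k|$. For $k\in S$, we have $g_k=O(\epsilon)$. So the second term is at least

$$2b_2\sum_{k\notin S}|z_k||w_k|^2-O(\epsilon)\|w_S\|^2.$$

Since $|z_k|\le\epsilon$ for $k\notin S$, a small enough $\epsilon$ gives

$$\nabla^2F[w,Jw]\ge b_2\sum_{k\notin S}|z_k||w_k|^2\qquad\text{on }\Omega. \tag{8}$$

Take two trajectories that remain in $\Omega$, and let $w(t)$ be their difference. By (7), $\frac{d}{dt}|z_k|^{-1}\le|g_k|$, which is bounded on $\Omega$. So $|z_k|\ge b_3/(1+t)$ on both trajectories for some $b_3>0$, and hence also on the segment between them. Put

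$$V=-\langle w,Jw\rangle=\|w_-\|^2-\|w_+\|^2.$$

Integrating (8) along the segment gives, for some $b_4>0$,

$$\dot V\ge\frac{b_4}{1+t}\|w_-\|^2\ge\frac{b_4}{1+t}V.$$

If $V(0)>0$, then $V\to\infty$. This is impossible because $w_-$ is bounded on $\Omega$. Thus $\|w_-(0)\|\le\|w_+(0)\|$.

The trapped points therefore form a closed set that meets each translate of the $-1$ eigenspace at most once. By Fubini's theorem, this set is null. ∎

## B Proofs for Section 5

We use three published facts.

1. **Eigenvalues** (Meckes, 2019, Section 3.2). Given $\det Q$, the non-real eigenvalues of $Q$ are $e^{\pm i\phi}$, where the angles $\phi\in(0,\pi)$ form a determinantal process. Its kernel with respect to Lebesgue measure is positive semidefinite, with diagonal at most $m/\pi$.
2. **Gaussian matrices** (Davidson & Szarek, 2001, Theorem II.13). For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt p$, except with probability $2e^{-x^2/2}$.
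3. **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$. If its mean has extreme eigenvalues $\mu_-\le\mu_+$, then its spectrum lies in $[0.6\mu_-,2\mu_+]$, except with probability $2Ne^{-0.08\mu_-/R}$.

By (4), we may assume that $m$, $r$ and $d_y$ exceed any given universal constant.

### B.1 Proof of Lemma 5.5

For (i), let $q=\lceil15s\rceil$. By Fact 1 and Hadamard's inequality, an interval of length at most $2\pi/n$ contains $q$ or more angles with probability at most

$$\frac{(2m/n)^q}{q!}\le\Big(\frac{2es}{q}\Big)^q\le e^{-15s}.$$

Each arc folds onto such an interval. So, except with probability $me^{-15s}\le0.01$, every arc contains at most $2(q-1)+2\le32s$ eigenvalues. A row or column of a shell involves at most three arcs, which proves (i).

Part (ii) holds with probability at least $0.99$ by Fact 2.

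For (iii), fix $Q$ satisfying (i). If $M$ is supported on shell $j$, then its row $v_a^*M$ lies in the complexification of a real subspace that depends only on $(a,j)$ and has dimension at most $192s$. Apply Fact 2 with $x=\sqrt r/10$ to $G$ on each of these at most $m^2$ subspaces. By (4), with probability at least $0.99$, every $M$ supported on one shell satisfies

$$\tfrac12\|M\|_F^2\le\|MG\|_F^2/r\le2\|M\|_F^2. \tag{9}$$

Fix $G$ satisfying (9) and $\|G\|\le3\sqrt m$. Let $h_i^\top$ be the rows of $H$. Then

$$\frac{\|HMG\|_F^2}{rd_y}=\sum_{i=1}^{d_y}f_i(M),\qquad f_i(M)=\frac{\|h_i^\top MG\|^2}{rd_y}.$$

On the matrices supported on one shell, the $f_i$ are independent positive semidefinite Hermitian forms, and $\sum_i\mathbb Ef_i(M)=\|MG\|_F^2/r$.

Let $E_i$ be the event that $\max_a|h_i^\top v_a|^2\le10\log m$. Its complement has probability at most $m^{-3}$. On $E_i$, Cauchy–Schwarz in each column gives $\|h_i^\top M\|^2\le960\,s\log m\,\|M\|_F^2$. Hence

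$$f_i(M)\mathbf 1_{E_i}\le\frac{Csm\log m}{rd_y}\|M\|_F^2\le\frac{C}{C_0\log m}\|M\|_F^2.$$

As a nonnegative quadratic form in a Gaussian vector, $f_i(M)$ satisfies $\mathbb Ef_i(M)^2\le3(\mathbb Ef_i(M))^2$. By Cauchy–Schwarz, truncation to $E_i$ removes at most a tenth of its mean. So by (9), the mean of $\sum_if_i\mathbf 1_{E_i}$ has spectrum in $[0.45,2]$.

Apply Fact 3 with $N\le m^2$, and take a union bound over the at most $m$ shells and the events $E_i$. For large $C_0$, with probability at least $0.99$, the form $\sum_if_i$ has spectrum in $[1/4,4]$ on every shell. This is (iii). ∎

### B.2 Proof of Lemma 5.6

Condition on $N=Q^LA_0X$, which has the same singular values as $X$. The variable $\|HN\|_F^2$ has mean $d_y\|X\|_F^2$ and variance at most $2d_y\|X\|_F^4$. By Chebyshev's inequality and Fact 2, with probability at least $0.98$,

$$\|U(0)\|_F^2\ge\frac{\alpha^2\|HN\|_F^2}{\|H\|^2}\ge\frac{\|X\|_F^2}{18}.$$

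Using $\|X\|^2\le\kappa\|X\|_F^2/r$ and $\|Y\|_F\le\|X\|_F$, we also have

$$\mathbb E\langle U(0),Y\rangle^2=\frac{\|YN^\top\|_F^2}{d_y}\le\frac{\kappa\|X\|_F^4}{rd_y}\le\frac{\|X\|_F^4}{C_0}.$$

So $|\langle U(0),Y\rangle|\le\|X\|_F^2/36$ with probability at least $0.99$. On both events,

$$\langle U(0)-Y,U(0)\rangle\ge\tfrac12\|U(0)\|_F^2,\qquad \ell(0)\le\|U(0)\|_F^2+\|Y\|_F^2\le19\|U(0)\|_F^2.$$

Hence $\xi\le38$. ∎

## C Proof of Theorem 6.1

Let $R=U-Y$ and $\epsilon=\|R(0)\|/\alpha$. We have $B_0A_0=(HH^\top)^{-1/2}HA_0$, where $HA_0$ is a $d_y\times r$ standard Gaussian matrix. By Fact 2, with probability at least $0.9$,

$$\epsilon\le O\Big(\sqrt{(r+d_y)/m}\Big)+\sqrt{d_y/m}\,\|Y\|.$$

By the width assumption, we may take $\epsilon$ smaller than any given universal constant. We prove by induction that

$$\|R(t)\|\le(2/3)^t\alpha\epsilon,\qquad \|A(t)-A_0\|+\|B(t)-B_0\|+L\|W(t)-I\|\le3\epsilon. \tag{10}$$

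Let $|\cdot|$ denote either the spectral or the Frobenius norm, and measure all error terms in that norm. Under (10), $\|W^j-I\|=O(\epsilon)$ for all $j\le L$. So the updates are

$$\Delta A=-\eta\alpha\big(B_0^\top R+O(\epsilon|R|)\big),\qquad \Delta B=-\eta\alpha\big(RA_0^\top+O(\epsilon|R|)\big),$$

$$\Delta W=-\eta\alpha L\big(B_0^\top RA_0^\top+O(\epsilon|R|)\big).$$

In particular,

$$|\Delta A|+|\Delta B|+L|\Delta W|\le|R|/\alpha. \tag{11}$$

Expand $\alpha(B+\Delta B)(W+\Delta W)^L(A+\Delta A)$. The terms with exactly one increment sum to

$$-\eta\alpha^2(L^2+2)\big(R+O(\epsilon|R|)\big)=-\tfrac12R+O(\epsilon|R|).$$

In each term with two or more increments, bound one increment in $|\cdot|$ and the others in the spectral norm. By (11), these terms sum to $O(|R|\,\|R\|/\alpha)=O(\epsilon|R|)$. Hence $|R(t+1)|\le\frac23|R(t)|$ in both norms. Summing (11) in the spectral norm over all steps so far completes the induction.

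The Frobenius bound gives $\ell(t+1)\le\frac49\ell(t)$. The update formulas also give $\eta\|\nabla\ell(t)\|^2\le(1+O(\epsilon))\,\ell(t)\le\frac{10}9\ell(t)$. So (1) holds with $\beta=\frac12$. ∎
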